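# Learning Edges of a Network Graph from Few SIR Epidemic Cascades Using Singleton Hitting Sets

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how many edges of an $n$-node network can be learned from the infection times of $m$ discrete-time SIR cascades, when each node is a seed with a fixed probability and $m$ is too small to recover the graph. We score an estimate by its *gain*, the number of correct edges minus the number of false ones. For a uniformly random graph of in-degree at most $d$, with $d$ fixed and a fixed infection probability in $(0,1)$, the best expected gain is $\Theta((\log n)^{m-1})$ for every fixed $m$. We determine it within a factor $e^{O(m)}$ for all $m\le c\log n$, where $c>0$ is a constant. These bounds are attained by an estimator that uses hitting sets of size one. An upper bound of the same form holds for every randomly labelled network of bounded in- and out-degree, whatever its infection probabilities. Its proof also shows that, on such networks with linearly many edges, the scanning version of the minimal hitting set algorithm needs $\Omega(n\log n)$ cascades, and this order is attained on the directed cycle.**

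***Index Terms*—epidemic cascade, hitting set, edit distance, sample complexity**

## I. Introduction

The edges along which a virus or a rumor travels are often hidden, while the times at which it reaches the nodes are recorded. Under suitable conditions, order $\log n$ cascades are necessary and sufficient to recover a bounded-degree network from these times [2], [3], [4]. An observer may, however, have only two or three cascades.

Li, Shen and Chen [1] proposed two tools for the discrete-time Susceptible, Infected and Recovered (SIR) model. The first estimates the parents of a node by a minimal hitting set of the generations that precede its infections. The second, meant for scarce data, accepts an estimate within a given edit distance of the true graph. The empty graph is at edit distance $|E|$ and uses no data. This suggests the question that we study: *by how much can $m$ cascades beat the empty graph?* We call this amount the gain.

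Existing results do not answer the question. First, the recovery guarantees start at order $\log n$ cascades. Second, the necessary conditions for edit distance [1, Formula (7)], [2, Corollary 1] say nothing about gains of $o(n/\log n)$. Third, the logarithmic guarantee stated in [1] for minimal hitting sets does not hold, as we show in Section V.

Our results, for a fixed seed probability, are as follows.

1) For a uniformly random graph of in-degree at most $d$, with fixed $d$ and a fixed infection probability in $(0,1)$, the best expected gain $\Gamma(n,m)$ satisfies
$$c\left(\frac{c\log n}{m}\right)^{m-1}\le \Gamma(n,m)\le C\left(\frac{C\log n}{m}\right)^{m-1}\tag{1}$$
for large $n$ and $1\le m\le c\log n$, where $c,C>0$ are constants (Theorems 1 and 3). Thus one cascade is worth order $1$ edges, two are worth order $\log n$, and three are worth order $\log^2 n$.

2) The upper bound holds for every randomly labelled network of bounded in- and out-degree, even if the estimator knows the unlabelled network (Theorem 2).

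3) On randomly labelled networks of bounded out-degree in which a constant fraction of the nodes have a parent, the minimal hitting set procedure described in [1] fails with $o(n\log n)$ cascades. On the directed cycle, $O(n\log n)$ cascades suffice (Theorem 4).

The exponent has a simple explanation. A node can be named as a parent only if few other nodes share its $m$ infection times. In the random graph, this starts to happen when these times add up to a certain multiple of $\log n$, which leaves $m-1$ degrees of freedom. To handle arbitrary graphs, we prove that a cascade on any graph has only a bounded expected number of small generations (Lemma 2).

Section II gives the model. Section III presents and analyzes the estimator, and Section IV proves the matching limits. Section V compares the results with earlier bounds and with the minimal hitting set algorithm. Section VI reviews related work, and Section VII concludes.

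## II. Preliminaries

### A. System Model

*1) Epidemic Model:* A network is a directed graph $G=(V,E)$ on $V=\{1,\dots,n\}$, without loops, with a probability $p_{kj}$ on each edge $(k,j)$. We call $k$ a parent of $j$ and write $\mathscr V_j$ for the set of parents of $j$. In a cascade, each node is independently a seed with probability $q\in(0,1)$, written $p_{init}$ in [1]. A node infected at time $t$ has one chance to infect each susceptible child at time $t+1$, and then recovers.

We use the equivalent live-edge description [8]. Each edge is independently *live* with probability $p_{kj}$. The infection time $t_v$ is the length of a shortest live path from a seed to $v$, or $\infty$ if there is none. If $t_v=t<\infty$, then at least $t$ nodes lie at live distance less than $t$ from $v$, and none is a seed. Hence, even given the live edges,
$$\mathbb P(t_v=t)\le(1-q)^t.\tag{2}$$
A *generation* is a nonempty set $\{v:t_v=t\}$ with $t$ finite.

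*2) Observation Model:* We observe the times $t_v^u$ in independent cascades $u=1,\dots,m$. The *signature* of $v$ is $(t_v^1,\dots,t_v^m)$, and its *class* $C_v$ is the set of nodes with the same signature. For $0<t_j^u<\infty$, let $S_j^u=\{k:t_k^u=t_j^u-1\}$. The set $\mathscr V_j$ intersects every $S_j^u$, so it is a *hitting set* of them [1].

### B. Graph Estimation

An estimator outputs a set $\hat E$ of ordered pairs of distinct nodes. Its edit distance from the truth is $\Delta=|E\,\triangle\,\hat E|$, and its *gain* is
$$|E|-\Delta=|\hat E\cap E|-|\hat E\setminus E|.$$

Let $\mathscr G_{n,d}$ be the collection of graphs on $V$ with all in-degrees at most $d$. In the *uniform model*, $G$ is uniform on $\mathscr G_{n,d}$ and every edge has probability $p\in(0,1)$. This is the ensemble used for edit distance in [1], [2]. The parent sets are then independent, and $\mathscr V_j$ is uniform among the subsets of $V\setminus\{j\}$ of size at most $d$. We write $\Gamma(n,m)$ for the largest expected gain of an estimator in this model.

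Logarithms are natural. In the uniform model, $C$ denotes a constant that depends only on $d,p,q$ and may change from line to line.

## III. Singleton Hitting Set based Estimator

### A. The Algorithm

The singleton hitting set algorithm (SHS) has two integer parameters, $T$ and $t_0$. Call $\sigma=(\sigma_1,\dots,\sigma_m)$ *admissible* if every $\sigma_u\ge t_0$ and $\sum_u\sigma_u=T$. Write $\sigma+1$ for $(\sigma_1+1,\dots,\sigma_m+1)$.

> **SHS.** For each node $j$ whose signature is $\sigma+1$ with $\sigma$ admissible, output $(k,j)$ if $\{k\}$ is the only one-element hitting set of $S_j^1,\dots,S_j^m$.

Equivalently, $k$ is the only node with signature $\sigma$. The algorithm can be run by sorting the signatures.

**Theorem 1.** *Consider the uniform model with fixed $d\ge1$ and $p,q\in(0,1)$, and fix $\eta\in(0,1/4]$. There is $c>0$ such that, for large $n$ and $1\le m\le c\log n$, SHS with suitable $T$ and $t_0$ satisfies*
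$$\mathbb E|\hat E\setminus E|\le\eta\,\mathbb E|\hat E\cap E|,\qquad \mathbb E[\mathrm{gain}]\ge c\,(c\log n/m)^{m-1}.$$

The rest of this section proves the theorem. We compute on trees, transfer the computation to $G$, and then count false and true edges.

### B. Cascades on Trees

Let $\mathbb T$ be the infinite tree formed by a root and its ancestors, in which each node has $d$ ordered parents. Its nodes are words over $\{1,\dots,d\}$. Let $f(t)$ and $F(t)$ be the probabilities that the time of the root equals $t$ and exceeds $t$. Then $F(-1)=1$ and
$$F(t)=\psi(F(t-1)),\qquad \psi(y)=(1-q)(1-p+py)^d.$$

The function $\psi$ is increasing and convex, with $\psi(0)>0$ and $\psi(1)<1$. So $F(t)$ decreases to a fixed point $z>0$, the probability that the root is never infected, and $\lambda:=\psi'(z)\in(0,1)$.

By convexity, the ratios $(F(t)-z)/(F(t-1)-z)$ are at most $(\psi(1)-z)/(1-z)<1$. They also equal $\lambda+O(F(t-1)-z)$, so $F(t)-z=O(\lambda^t)$. Since $f(0)=q$ and $\psi'\ge\lambda$ on $[z,1]$,
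$$f(t+1)\ge\lambda f(t),\qquad q\lambda^t\le f(t)\le C\lambda^t.\tag{3}$$

Given that a specified parent of a node has time $i-1$, the probability that its edge is live and the node has time $i$ is
$$w_i=(1-q)\,p\,\bigl(1-p+pF(i-2)\bigr)^{d-1}.$$
Put $w=\lambda/d$. Then $w\le w_i\le1-q$ and $w_i/w=1+O(\lambda^i)$. Hence a product of $a$ factors $w_i$ with distinct indices is at most $Cw^a$.

Let $\tau(t)=f(t)w_{t+1}$. This is the probability that the first parent of the root has time $t$, its edge is live, and the root has time $t+1$. Choose a constant $C_1\ge1$ such that, for all $t$,
$$\varepsilon(t):=C_1\lambda^t\ \ge\ \frac{2}{zw}\max\{f(t),f(t+1)\}.\tag{4}$$

Now take two copies of $\mathbb T$, with roots $v$ and $j$, and words $\alpha,\beta$ of lengths $a,b$ with $a+b\ge1$. Identify node $\alpha$ of the first copy with node $\beta$ of the second, together with their trees of ancestors. Call the identified node $x$ and the resulting tree $\mathbb T_{\alpha\beta}$.

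A cascade on $\mathbb T_{\alpha\beta}$ with $t_v=t$ and $t_j=t+1$ is *linked* if both $v$ and $j$ have a shortest live path from the seeds that contains $x$. Otherwise it is *split*.

**Lemma 1.** *(i) Let $\mathcal F$ record the states of the edges that do not point into $x$ or an ancestor of $x$. Then*
$$\mathbb P(\text{split}\mid\mathcal F)\le\tfrac2z\,\mathbb P(t_v=t\mid\mathcal F)\,\mathbb P(t_j=t+1\mid\mathcal F).$$
*In particular, $\mathbb P(\text{split})\le\varepsilon(t)\tau(t)$.*

*(ii) A linked cascade requires $b=a+1$. If also $a\ge1$, then*
$$\mathbb P(\text{linked})\le\min\{1-q,\ C\lambda^ad^{-2a}\}\,\tau(t).$$

*Proof.* (i) Write $t_v=\varphi_v(t_x)$ and $t_j=\varphi_j(t_x)$. The random maps $\varphi_v$ and $\varphi_j$ depend on disjoint parts of the tree, outside $x$ and its ancestors. Given $\mathcal F$, the objects $\varphi_v,\varphi_j,t_x$ are independent.

If no shortest path to $v$ contains $x$, then $\varphi_v(\infty)=t$. Since $\mathbb P(t_x=\infty)=z$,
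$$\mathbb P(\varphi_v(\infty)=t\mid\mathcal F)\le\mathbb P(t_v=t\mid\mathcal F)/z.$$
Multiply by $\mathbb P(\varphi_j(t_x)=t+1\mid\mathcal F)$ and add the symmetric case. The two conditional probabilities in the resulting bound depend on disjoint sets of edges. Averaging and using (4) gives the last claim.

(ii) A linked cascade has $t_x=t-a=t+1-b$. Its probability is
$$f(t-a)\prod_{i=t-a+1}^{t}w_i\ \prod_{i=t-a+1}^{t+1}w_i.$$
The product of $f(t-a)$ and the first group of factors is at most $f(t)$. The second group is at most $(1-q)w_{t+1}$. This gives the first bound. By (3), the whole expression is also at most $\lambda^{-a}f(t)\cdot Cw^{2a}w_{t+1}$, which gives the second. ∎

### C. Exploring the Random Graph

We will choose constants $A$, then $\delta\in(0,1)$ and $t_0$, and finally $c$. Let $T$ be the least integer with $nC_1^m\lambda^T\le\delta$. Fix an admissible $\sigma$ and put $W=n\prod_u\tau(\sigma_u)$. By (3) and the choice of $T$,
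$$\prod_u\varepsilon(\sigma_u)\le\frac\delta n,\qquad W\ge\lambda\delta\left(\frac{qw}{C_1}\right)^m,\qquad T\ge\frac{\log n}{\log(1/\lambda)}.\tag{5}$$

Let $M=\lceil\log^2n\rceil$. By (5), $(1-q)^T\le n^{-\gamma}$ for a constant $\gamma>0$. For $c$ small enough, we also have $W\ge\lambda\delta n^{-\gamma/2}$. Hence
$$M^4(1-q)^T=o(W).\tag{6}$$
All $o(\cdot)$ terms below are uniform in $m$ and $\sigma$.

Order the parents of each node at random. To *open* a node is to reveal its ordered parents and the states of its incoming edges in all cascades. The *exploration of $(v,\sigma)$* works backwards from the root $v$. It opens each node that has a path to $v$ of length less than $A$, or a live path to $v$ of length less than $\sigma_u$ in some cascade $u$. A node is *seen* if it is a root or a parent of an opened node.

The exploration does not look at seeds. Together with the seeds among the seen nodes, it determines whether $v$ has signature $\sigma$.

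Given the graph and the edge states, $v$ has signature $\sigma$ with probability at most $(1-q)^T$, by (2). If more than $M$ nodes are opened, this probability is at most $(1-q)^{M-O(1)}=n^{-\omega(1)}$. Indeed, all but $O(1)$ of the opened nodes must then fail to be a seed in a specified cascade. The same bounds hold on $\mathbb T$, and for $\sigma+1$.

For a pair $(v,j)$ of distinct nodes, we explore both $(v,\sigma)$ and $(j,\sigma+1)$, with both roots seen from the start. The *defect* of an opening is $d$ minus the number of newly seen nodes. During the first $2M$ openings, given the past, the defect is at least $i$ with probability $O((M/n)^i)$, for $i=1,2$. So the total defect of these openings is at least $i$ with probability $O((M^2/n)^i)$.

We use the following counting rule. Suppose that $r\le2M$ nodes are opened, each has $d$ parents, and the revealed graph is a forest with $s$ components. This forest has $dr+s$ nodes. It has $(1+o(1))n^{dr+s}$ labellings, each of probability $(1+o(1))n^{-dr}$. Therefore:

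> **Transfer rule.** The expected number of roots, or pairs of roots, that reveal a given forest with given edge states and seeds is $(1+o(1))n^s$ times the probability of that outcome on the corresponding infinite tree or trees.

Call $(v,j)$ a *match* if $v$ has signature $\sigma$ and $j$ has signature $\sigma+1$. Suppose that each exploration opens at most $M$ nodes, the total defect is one, and the revealed graph is connected. The graph then has $dr+1$ nodes and at most $dr$ edges, so it is a tree with $dr$ edges. It is part of a unique $\mathbb T_{\alpha\beta}$, and both explorations see $x$. We call this a *tree match*.

A tree match is *parental* if $(a,b)=(0,1)$. It is a *cousin match* if $a\ge1$ and all $m$ cascades are linked. Every match that is neither parental nor a cousin match is *stray*.

### D. Counting False Edges

A parental match is an edge of $G$. In a cousin match, the parent of $j$ on the path from $x$ has signature $\sigma$ and differs from $v$, so SHS does not output $(v,j)$. Thus every false output is a stray match. We bound their expected number in six cases.

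(i) *An exploration opens more than $M$ nodes.* This contributes $n^{-\omega(1)}=o(W)$. We exclude this event in the other cases.

(ii) *The total defect is at least two.* This contributes at most $n^2\cdot O(M^4/n^2)(1-q)^T=o(W)$, by (6).

(iii) *The total defect is one and the two explorations are disjoint.* One of them has no defect. By the transfer rule, (4) and (5), the expected number of such roots with the required signature is at most $2$. The other exploration has a defect with probability $O(M^2/n)$, and its seeds are still unexposed. The contribution is $O(M^2)(1-q)^T=o(W)$.

(iv) *The total defect is zero.* The revealed graph consists of two disjoint trees. The contribution is at most
$$2n^2\prod_uf(\sigma_u)f(\sigma_u+1)\le2nW\prod_u\varepsilon(\sigma_u)\le2\delta W.$$

(v) *Tree matches in which all cascades are split.* On $\mathbb T$, let $R_\alpha$ be the event that the exploration sees $\alpha$ and opens at most $M$ nodes of depth less than $|\alpha|$. In any realization, $R_\alpha$ holds for at most $dM+1$ words $\alpha$.

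A tree match requires $R_\alpha$ in the first copy and $R_\beta$ in the second. These events are determined by the edge states $\mathcal F$ of the $m$ cascades. Given those states, the cascades are independent. We apply Lemma 1(i) to each cascade and sum over $\alpha$ and $\beta$. The contribution is at most
$$2n\,(dM+1)^2\,(2/z)^m\prod_uf(\sigma_u)f(\sigma_u+1)\le2(dM+1)^2\,\frac{\delta W}{n}=o(W).$$

(vi) *Non-parental tree matches with both a linked and a split cascade.* Here $b=a+1\ge2$, and there are $d^{2a+1}$ pairs $(\alpha,\beta)$ for each $a$. Take $t_0$ so large that $\varepsilon(t_0)\le q/2$.

Select one linked and one split cascade, in at most $m^2$ ways. By Lemma 1, each other cascade has the required times with probability at most $(1-q/2)\tau(\sigma_u)$. The contribution is at most
$$2W\,m^2(1-q/2)^{m-2}\,\varepsilon(t_0)\sum_{a\ge1}d^{2a+1}C\lambda^ad^{-2a}\le C\varepsilon(t_0)W.$$

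Adding the six cases gives
$$\mathbb E\,\#\{\text{stray matches}\}\le\bigl(2\delta+C\varepsilon(t_0)+o(1)\bigr)W.\tag{7}$$

### E. Counting True Edges

Let $I_j$ be the event that every ancestor of $j$ at distance $1,\dots,A$ has exactly one child in $G$. Put $\kappa=\exp(-d(d+d^2+\dots+d^A))$.

The $n-O(M)$ unopened nodes choose their parents independently. So, given an exploration of $(j,\sigma+1)$ with at most $M$ openings and no defect, $I_j$ has probability $\kappa+o(1)$. Given the explorations of a tree match, it has probability at most $\kappa+o(1)$.

Call $j$ *good* if the following hold:

- its exploration has at most $M$ openings and no defect;
- it has signature $\sigma+1$, and its first parent $k$ has signature $\sigma$;
- the edge $(k,j)$ is live in every cascade;
- $I_j$ occurs.

By the transfer rule, the expected number of good nodes is $(\kappa+o(1))W$.

For good $j$, SHS outputs $(k,j)$ unless there is a match $(v,j)$ with $v\ne k$. Stray matches are covered by (7), so two kinds remain.

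(i) *Parental matches.* Two parents of $j$ then have signature $\sigma$. The expected number of these matches is at most $2nd\prod_uf(\sigma_u)^2\le2d\delta W/n$.

(ii) *Cousin matches.* The node $x$ has two children, so $I_j$ forces $b>A$, that is, $a\ge A$. By Lemma 1(ii), the expected number of cousin matches with $I_j$ is at most
$$(\kappa+o(1))W\sum_{a\ge A}d^{2a+1}C\lambda^ad^{-2a}\le(\kappa+o(1))\,C\lambda^AW.$$

Choose $A$ so that the last factor $C\lambda^A$ is at most $1/4$. Then choose $\delta$ and $t_0$ so that (7) is at most $\eta\kappa W/2$ for large $n$. In expectation, the vector $\sigma$ now yields at least $\kappa W/2$ true edges and at most $\eta\kappa W/2$ false ones.

Different vectors $\sigma$ yield different pairs. For small $c$ we have $mt_0\le T/2$, so the number of admissible vectors is
$$\binom{T-mt_0+m-1}{m-1}\ge\left(\frac{T}{2m}\right)^{m-1}.$$
Summing over them and using (5) proves Theorem 1, after decreasing $c$ if necessary. ∎

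## IV. Lower Bounds

We next bound from below the edit distance of every estimator, which bounds its gain from above. Throughout this section, $1\le m\le\log n$, $K$ is a positive integer, and
$$\Phi=\left(\frac{2e\log n}{qm}\right)^{m-1}.$$

### A. Small Generations and Small Classes

The first lemma makes no assumption on the degrees or the edge probabilities.

**Lemma 2.** *For every network and every $U\subseteq V$, the expected number of values $t\in\{0,1,\dots,\infty\}$ taken by at least one and at most $K$ nodes of $U$ in one cascade is at most $7K/q$.*

*Proof.* Condition on the live edges, and let $\operatorname{dist}$ denote live distance. For a seed set $S$ and finite $t$, put $Z_t(S)=\{v\in U:\operatorname{dist}(S,v)=t\}$.

A *cover* of $Z_t(S)$ is a set $R\subseteq S$ with $\operatorname{dist}(R,v)=t$ for all $v\in Z_t(S)$. Let $h_t(S)$ be the least size of a cover. Then $h_t\le|Z_t|$, and $h_t=0$ only if $Z_t$ is empty. Define
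$$N_K(S)=\#\{t:1\le h_t(S)\le K\},\qquad \nu_K=\mathbb EN_K.$$
We show that $\nu_K\le2(K+2)/q$. The value $\infty$ adds at most one to the count, so this suffices.

Let $s<t$ both be counted by $N_K(S)$. By a fixed rule, choose $v\in Z_t(S)$ and a shortest live path from $S$ to $v$. Let $y$ be the node on this path with $\operatorname{dist}(y,v)=s$. Then $\operatorname{dist}(S,y)=t-s>0$. Put $S'=S\cup\{y\}$.

Every node of $Z_s(S')$ either lies in $Z_s(S)$ or is at distance $s$ from $y$. Also $v\in Z_s(S')$. Hence $1\le h_s(S')\le K+1$.

The only seed of $S'$ within distance $s$ of $v$ is $y$, so $y$ belongs to every cover of $Z_s(S')$. Given $(S',s)$, there are therefore at most $K+1$ choices for $y$. Each choice determines $S=S'\setminus\{y\}$ and $t=s+\operatorname{dist}(S,y)$.

Since $\mathbb P(S)=\frac{1-q}{q}\mathbb P(S')$, Jensen's inequality gives
$$\frac{\nu_K(\nu_K-1)}2\le\mathbb E\binom{N_K}2\le\frac{(K+1)(1-q)}q\,\nu_{K+1}.$$
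Suppose that $\nu_K>2(K+2)/q$. Then $\nu_K-1\ge(1-q)\nu_K$, and so
$$\nu_{K+1}\ge\frac{q\,\nu_K^2}{2(K+1)}>\frac{2(K+2)^2}{q(K+1)}>\frac{2(K+3)}q.$$
By induction, $\nu_L>2(L+2)/q$ for all $L\ge K$. This contradicts $\nu_L\le n$. ∎

**Lemma 3.** *In every network, the expected number of nodes $v$ with $|C_v|\le K$ is at most $20K^2\Phi/q$.*

*Proof.* Group the nodes by their times in the first $m-1$ cascades. By (2), a given vector of times occurs with probability at most $\min\{1,n(1-q)^\ell\}$, where $\ell$ is the sum of its finite entries.

Let $\theta=m/\log n\le1$. We use $\min\{1,y\}\le y^\theta$ and $1-(1-q)^\theta\ge q\theta$. The expected number of groups is at most
$$n^\theta\left(1+\frac1{1-(1-q)^\theta}\right)^{m-1}\le e^m\left(\frac2{q\theta}\right)^{m-1}=e\Phi.$$

The last cascade is independent of the groups. By Lemma 2, each group contains on average at most $7K/q$ classes of size at most $K$. Each such class has at most $K$ nodes, and $7e<20$. ∎

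### B. Necessary Condition for Any Network

Let $X_K$ be the number of edges $(k,j)\in E$ with $|C_k|\le K$.

**Lemma 4.** *Suppose that the law of the network is invariant under relabelling, and that all in-degrees are at most $d$. For every estimator and every $g>0$,*
$$\mathbb E[\mathrm{gain}]\le2\,\mathbb EX_{2d},\qquad\mathbb P(\mathrm{gain}\ge g)\le\frac{2d}K+\frac{2\,\mathbb EX_K}g.$$

*Proof.* Let $\pi(k,j)$ be the posterior probability that $(k,j)\in E$. Exchanging two nodes of the same class leaves the data unchanged. Hence $\pi(\cdot,j)$ is constant on $C_k\setminus\{j\}$. Since $\sum_k\pi(k,j)\le d$, we get $\pi(k,j)\le d/K$ whenever $|C_k|>K$.

Let $Y$ count the pairs $(k,j)\in\hat E\cap E$ with $|C_k|>K$. Given the data and $\hat E$, its mean is at most $d|\hat E|/K$. Moreover,
$$\mathrm{gain}\le2X_K+2Y-|\hat E|.$$
Taking $K=2d$ gives the first claim. A gain of at least $g$ requires $2X_K\ge g$ or $2Y>|\hat E|$, so Markov's inequality gives the second. ∎

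If all out-degrees are at most $D$, then Lemma 3 gives $\mathbb EX_K\le20DK^2\Phi/q$. Lemma 4 therefore yields the following bound.

**Theorem 2.** *Take any network with in-degrees at most $d$, out-degrees at most $D$ and arbitrary edge probabilities, and permute its labels uniformly at random. For $1\le m\le\log n$, every estimator, even one that knows the unlabelled network, satisfies*
$$\mathbb E[\mathrm{gain}]\le\frac{160\,d^2D}q\left(\frac{2e\log n}{qm}\right)^{m-1}.$$

### C. Necessary Condition for Collection $\mathscr G_{n,d}$

Out-degrees in $\mathscr G_{n,d}$ are unbounded, so one more step is needed to keep the exponent $m-1$.

**Theorem 3.** *In the uniform model with fixed $d,p,q$, for large $n$ and $1\le m\le\log n$,*
$$\Gamma(n,m)\le C(C\log n/m)^{m-1}.$$
*If $m$ is fixed and $g/(\log n)^{m-1}\to\infty$, then $\mathbb P(\Delta\le|E|-g)\to0$ for every estimator.*

*Proof.* Fix a node $k$, and let $B$ be the event $|C_k|\le K$. Deleting the outgoing edges of $k$ does not change $C_k$. Indeed, in cascade $u$, times at most $t_k^u$ are unchanged, and the other times cannot decrease.

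Take an outcome in $B$ in which $k$ has $r$ children. Replace each edge $(k,j)$ by an edge $(k',j)$ with $k'\notin\mathscr V_j\cup\{j\}$, and make the new edge dead in all cascades. There are at least $(n/2)^r$ ways to do this. The new graph is in $\mathscr G_{n,d}$, and $B$ still holds.

To reverse the operation, we choose the $r$ new edges in at most $(dn)^r/r!$ ways. We then choose the states of the old edges, whose probabilities sum to one. The states of the new edges have probability $(1-p)^{mr}$. Therefore
$$\mathbb P(B,\ k\text{ has }r\text{ children})\le\frac{\xi^r}{r!}\,\mathbb P(B),\qquad\xi=2d(1-p)^{-m}.$$

For $r>2e\xi$ we have $\xi^r/r!\le2^{-r}$. So the expected number of children of $k$, counted only on $B$, is at most $(2e\xi+2)\mathbb P(B)$. Summing over $k$ and using Lemma 3 gives
$$\mathbb EX_K\le(2e\xi+2)\,20K^2\Phi/q.$$
Both claims now follow from Lemma 4. For the second, let $K$ tend to infinity slowly. ∎

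Theorems 1 and 3 together prove (1).

## V. Performance Comparison Discussion

(i) **SHS and earlier edit distance bounds.** Netrapalli and Sanghavi [2, Corollary 1] use Fano's inequality on $\mathscr G_{n,d}$, under a correlation decay assumption. For fixed parameters, their bound requires order $(g/n)\log n$ cascades for a gain of $g$. It thus allows a fixed number of cascades to gain order $n/\log n$. Formula (1) gives the true order, $(\log n)^{m-1}$, and needs no correlation decay.

We can also invert (1). In the uniform model with fixed $d,p,q$, let $m^*(g)$ be the least number of cascades with $\Gamma(n,m)\ge g$. Since $\Gamma$ is nondecreasing in $m$, substitution in (1) gives two cases.

- If $g=(\log n)^s$ for a fixed non-integer $s>0$, then $m^*(g)=\lceil s\rceil+1$ for large $n$.
- If $\log g/\log\log n\to\infty$ and $g=n^{o(1)}$, then
$$m^*(g)=(1+o(1))\,\frac{\log g}{\log(\log n/\log g)}.$$

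(ii) **The minimal hitting set algorithm.** The polynomial-time procedure in [1, Section V] starts from the union of the sets $S_j^u$. It scans the nodes in increasing order of label, and deletes a node if the remainder is still a hitting set. We call this procedure the *scan*.

The $O(\log n)$ bound in [1, Section IV-B] estimates the probability of missing a parent $k$ by the probability that $k$ never infects $j$. However, infecting $j$ does not force $k$ into a hitting set, because another node of the same generation can replace it. Lemma 2 shows how much this costs.

**Theorem 4.** *Fix $q\in(0,1)$.*

*(a) Fix $D$ and $\zeta>0$. Take networks with out-degrees at most $D$ in which at least $\zeta n$ nodes have a parent, and label them uniformly at random. If $m=o(n\log n)$, the scan recovers $G$ with probability $o(1)$.*

*(b) Take the directed cycle with a fixed edge probability $p\in(0,1]$, and put $\rho=p(1-q)$. If $m\ge8n\log n/(q\rho^2)$, then with probability $1-o(1)$ the only minimal hitting set of each node is its parent set.*

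*Proof.* (a) Call a node a *leader* in a cascade if it has the largest label in its generation.

Let $k$ be the smallest node that the scan keeps for $j$. When $k$ is examined, all smaller nodes have been deleted, and all larger nodes of the union are present. Since $k$ is kept, some $S_j^u$ contains $k$ and no larger node. So recovery requires each node $\min\mathscr V_j$ to be a leader in some cascade.

Let $Q$ be the set of nodes $\min\mathscr V_j$ with label at most $n/2$. Before labelling, select one parent for each node that has one. At least $\zeta n/D$ distinct nodes are selected. With probability $1-o(1)$, at least a third of them receive labels at most $n/2$. In that case $|Q|\ge\zeta n/(3D^2)$.

Given the labels, let $a_k$ be the probability that $k$ is a leader in one cascade. Let $b_{kl}$ be the probability that both $k$ and $l$ are leaders. A generation of size $K$ has all its labels at most $n/2$ with probability at most $2^{-K}$. By Lemma 2,
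$$\mathbb E\sum_{k\le n/2}a_k\le\sum_{K\ge1}2^{-K}\,\frac{7K}q=\frac{14}q.$$
Choose $\omega\to\infty$ with $\omega\le\log n$ and $\omega m=o(n\log n)$. With probability $1-o(1)$ over the labels, at least half of the nodes of $Q$ have $a_k=O(\omega/n)$. Fix such a labelling.

The number $L$ of generations satisfies $\mathbb P(L>t)\le n(1-q)^t$, by (2). Hence $\sum_{k,l}b_{kl}\le\mathbb EL^2=O(\log^2n)$, and only $O(n^{3/2}\log^2n)$ pairs have $b_{kl}>n^{-3/2}$. By Turán's theorem, that half of $Q$ contains a set $Q'$ of $\lfloor n^{1/3}\rfloor$ nodes with no such pair.

A node $k\in Q'$ is never a leader with probability $(1-a_k)^m=n^{-o(1)}$. For distinct $k,l\in Q'$, the probability that neither is ever a leader is
$$(1-a_k-a_l+b_{kl})^m\le(1-a_k)^m(1-a_l)^m(1+2n^{-3/2})^m.$$
The last factor is $1+o(1)$. By Chebyshev's inequality, with probability $1-o(1)$ some node of $Q'$ is never a leader.

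(b) Number the nodes along the cycle, and let $t$ be the least integer with $n\rho^t\le1/2$. Consider the event that $k-t$ is a seed and that $k-t+1,\dots,k+1$ are non-seeds with live incoming edges. It has probability $q\rho^{t+1}\ge q\rho^2/(2n)$.

On this event, another node $v$ can have time $t$ only if the block $\{v-t,\dots,v\}$ is disjoint from $\{k-t,\dots,k+1\}$. This is because each block begins with its only seed. The conditional probability that such a $v$ exists is therefore at most $nq\rho^t\le1/2$.

Hence $S_{k+1}^u=\{k\}$ with probability at least $q\rho^2/(4n)$ in each cascade. Once this happens, every hitting set for $k+1$ contains $k$, and $\{k\}$ is itself a hitting set. A union bound over $k$ gives failure probability at most $1/n$. ∎

Theorem 4 concerns minimal hitting sets. It places no restriction on estimators that use hitting sets of minimum size.

## VI. Related Work

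Several works bound the number of cascades needed to recover a whole graph. Netrapalli and Sanghavi [2] analyzed maximum likelihood and a greedy covering algorithm in the model used here. Pouget-Abadie and Horel [4] used sparse recovery, and Park and Honorio [5] proved information-theoretic lower bounds. Hitting sets were used by Yang, Draper and Nowak [9] for interference graphs, and were applied to cascades in [1]. Hou and Liu [7] gave thresholds for recovering a constant fraction of a hidden graph from conditionally independent edge weights. Our results concern a vanishing fraction of the edges, and determine its order.

Two works extract information from very few cascades, in continuous-time models with a single seed. Abrahao *et al.* [3] observed that the first two infections of a cascade reveal one edge, and derived a coupon collector bound for the whole graph. They also used later infections to recover trees and bounded-degree graphs from logarithmically many cascades. Mossel and Sridhar [6] asked what a constant number of cascades can reveal, and showed how to find nodes of degree $n^\alpha$ for $\alpha>3/4$. With independent seeds, the edges that SHS finds come from unusually late infections, and each further cascade multiplies their number by order $\log n$ while $m$ stays bounded.

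If the infection times of different nodes were independent and identically distributed, counting small classes would be an instance of Karlin's occupancy scheme [10], [11]. For geometric samples, the number of values of a given multiplicity is analyzed in [12]. That analogy suggests the exponent $m-1$. Lemma 2 supplies the corresponding upper bound for the dependent times on an arbitrary graph. Its proof and that of Theorem 3 use the standard method of switchings [13].

## VII. Conclusions and Future Work

For a uniformly random graph of bounded in-degree with fixed infection parameters, a fixed number $m$ of cascades improves on the empty graph by $\Theta((\log n)^{m-1})$ edges. Hitting sets of size one attain this order, and no randomly labelled network of bounded in- and out-degree allows a larger one. We proved attainability only for the uniform model, and the case of grids remains open. When $m$ is proportional to $\log n$, our two bounds are different powers of $n$, and the exact power is also left for future work.

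## References

[1] Z. Li, H. Shen, and K. Chen. Learning network graph of SIR epidemic cascades using minimal hitting set based approach. In *Proc. of ICCCN*, 2016.

[2] P. Netrapalli and S. Sanghavi. Learning the graph of epidemic cascades. In *Proc. of SIGMETRICS*, 2012. Numbering follows arXiv:1202.1779.

[3] B. Abrahao, F. Chierichetti, R. Kleinberg, and A. Panconesi. Trace complexity of network inference. In *Proc. of KDD*, 2013.

[4] J. Pouget-Abadie and T. Horel. Inferring graphs from cascades: A sparse recovery framework. In *Proc. of ICML*, 2015.

[5] K. Park and J. Honorio. Information-theoretic lower bounds for recovery of diffusion network structures. In *Proc. of IEEE ISIT*, 2016.

[6] E. Mossel and A. Sridhar. Finding super-spreaders in network cascades. In *Proc. of COLT*, 2024.

[7] Z. Hou and J. Liu. Recovery thresholds for hidden weighted sparse graphs. arXiv:2606.14335, 2026.

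[8] D. Kempe, J. Kleinberg, and É. Tardos. Maximizing the spread of influence through a social network. In *Proc. of KDD*, 2003.

[9] J. Yang, S. C. Draper, and R. Nowak. Passive learning of the interference graph of a wireless network. In *Proc. of IEEE ISIT*, 2012.

[10] S. Karlin. Central limit theorems for certain infinite urn schemes. *J. Math. Mech.*, 17:373–401, 1967.

[11] A. D. Barbour and A. V. Gnedin. Small counts in the infinite occupancy scheme. *Electron. J. Probab.*, 14:365–384, 2009.

[12] G. Louchard, H. Prodinger, and M. D. Ward. The number of distinct values of some multiplicity in sequences of geometrically distributed random variables. *DMTCS Proc.*, AD:231–256, 2005.

[13] N. C. Wormald. Models of random regular graphs. In *Surveys in Combinatorics*, Cambridge University Press, 1999.
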